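# Sharp Pattern-Size Bounds for Deep Homomorphism Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are often understood through the patterns they count. Maehara and NT proved that a deep homomorphism network (DHN) cannot separate two graphs that have equal homomorphism numbers from all patterns generated by its base patterns. This hypothesis consists of infinitely many exact equalities. We determine how much the patterns of size at most $k$ already reveal, uniformly over graphs of all sizes. They fix the output of a normalised $L$-layer DHN up to $O((\log k)^{L-2}/k)$ if its maps are Lipschitz, and up to $O(k^{-s})$ if its maps have smoothness $s>1$. These bounds tolerate errors in the counts. For every finite set of connected base patterns containing the edge, both rates are optimal, including the power of the logarithm. If the width is unrestricted, the rate drops to an inverse power of the $(L-2)$-fold iterated logarithm of $k$.

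## 1 Introduction

### 1.1 Background

*Graph neural networks (GNNs)* compute node representations by repeatedly aggregating local information. Homomorphism numbers provide a standard description of their expressive power. Message passing corresponds to trees [8, 6], and adding pattern counts to the features corresponds to trees with attached patterns [2]. Maehara and NT [14] unified these results through the *deep homomorphism network (DHN)*, which aggregates along a set $\mathcal P^\bullet$ of base patterns in every layer. Their main theorem [14, Theorem 5.2] identifies DHN indistinguishability with homomorphism indistinguishability over the class $\overline{\mathcal P^\bullet}$ generated by rooted products. Schönherr et al. [17] later related DHNs to fragments and extensions of first-order logic.

Theorem 5.2 of [14] gives no information when only small patterns have been compared, or when the counts agree only approximately. Two lines of work address related questions. The first bounds the size of a pattern that distinguishes two $n$-node graphs [18, 13]; these bounds grow with $n$. The second is by Böker et al. [4], who proved that closeness of tree densities is equivalent to closeness of the outputs of Lipschitz message-passing networks. Their result is independent of $n$, but it is an $\epsilon$–$\delta$ statement without a rate.

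We seek the optimal rate for general base patterns. A direct approach replaces every non-linearity by a polynomial of degree $O(1/\epsilon)$. The degrees multiply across layers, so patterns of size $k$ yield only the error $O(k^{-1/(L-1)})$. This turns out to be far from optimal.

### 1.2 Our Contribution

Suppose that two graphs have the same homomorphism densities for all patterns in $\overline{\mathcal P^\bullet}$ of size at most $k$. Table 1 shows how far apart an $L$-layer DHN can place them.

**Table 1:** Worst-case output difference. Here $\log^{(j)}$ is the $j$-fold iterated logarithm.

| Networks | Difference | Result |
|---|---|---|
| A fixed network of smoothness $s>1$ | $\Theta(k^{-s})$ | Theorem 4.1 |
| A fixed Lipschitz network | $\Theta((\log k)^{L-2}/k)$ | Theorem 4.1 |
| All 1-Lipschitz networks, of any width | $(\log^{(L-2)}k)^{-\Theta(1)}$ | Theorem 4.4 |

The upper bounds hold for every finite $\mathcal P^\bullet$. Letting $k\to\infty$ recovers the substantial implication of [14, Theorem 5.2], from patterns to networks. The lower bounds hold when the base patterns are connected and include the edge, as in the cycle, clique and connected-graph families of [14]. The last one uses real-valued features.

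The table also gives the cost of depth in terms of pattern size. An additional layer costs a constant factor for smooth networks, one logarithmic factor for Lipschitz networks, and one exponentiation when the width is unrestricted.

## 2 Preliminaries

### 2.1 Graphs and Homomorphisms

Graphs are finite, simple and undirected. Features lie in a non-empty compact set $\mathcal X\subseteq\mathbb R^d$. Vectors carry the maximum norm, and functions carry the supremum norm unless stated otherwise. The *size* $|F|$ of a rooted graph $F^\bullet$ is its number of non-root nodes. For continuous functions $\mu_p:\mathcal X\to\mathbb R$, the *generalised homomorphism number* [14] is

$$\hom((F^\bullet,\mu),(G^u,x))=\sum_{\pi\in\mathrm{Hom}(F^\bullet,G^u)}\ \prod_{p\in V(F)}\mu_p(x_{\pi(p)}).$$

Fix a finite set $\mathcal P^\bullet$ of rooted graphs. The class $\overline{\mathcal P^\bullet}$ consists of the graphs built from a single node by repeatedly attaching a member of $\mathcal P^\bullet$, by its root, to an existing node.

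An *input* is a triple $\omega=(G^u,x,\Delta)$ whose *scale* $\Delta\ge1$ satisfies $|\mathrm{Hom}(P^\bullet,G^v)|\le\Delta^{|P|}$ for all $P^\bullet\in\mathcal P^\bullet$ and $v\in V(G)$. The number of nodes is always a valid scale. For connected patterns, so is any degree bound $\Delta\ge1$. Thus both dense and sparse normalisations are covered. We write $\Omega$ for the set of inputs.

### 2.2 Deep Homomorphism Networks

For functions $f_p$ on $\Omega$, define

$$A_P(f_p:p\in V(P))(G^u,x,\Delta)=\Delta^{-|P|}\sum_{\pi\in\mathrm{Hom}(P^\bullet,G^u)}\ \prod_p f_p(G^{\pi(p)},x,\Delta),$$

where vectors are multiplied coordinatewise. A *normalised $L$-layer $\mathcal P^\bullet$-DHN* is given by $h^{(0)}=x_u$ and

$$z^{(\ell)}=\Big(A_P\big(\mu^{(\ell)}_{P,p}\circ h^{(\ell-1)}:p\in V(P)\big):P^\bullet\in\mathcal P^\bullet\Big),\qquad h^{(\ell)}=\rho^{(\ell)}\circ z^{(\ell)},$$

with continuous maps $\mu,\rho$ and scalar output $h=h^{(L)}$. For fixed $\Delta$, the normalisation can be absorbed into $\rho$, which gives the model of [14].

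Write $s=m+\beta$ with $m$ an integer and $0<\beta\le1$. A map is *$s$-smooth* if its derivatives of orders $0,\dots,m$ are bounded and those of order $m$ are $\beta$-Hölder. In particular, 1-smooth means bounded and Lipschitz. For $s\ge1$, this property is preserved by composition. A DHN is $s$-smooth if all its maps are.

The values $z^{(\ell)}$ and $h^{(\ell)}$ stay in bounded sets, so the maps may be cut off outside those sets. Hence ReLU perceptrons give 1-smooth DHNs, and tanh perceptrons give $s$-smooth DHNs for every $s$.

### 2.3 Approximation Theory

Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ use the uniform probability measure. We use four classical facts; see [7, 16].

- **(F1) Bernstein's inequality.** A trigonometric polynomial $p$ of degree at most $n$ satisfies $\|p'\|\le n\|p\|$, in both $L^\infty$ and $L^1$.
- **(F2) Jackson's theorem.** For $n\ge1$, a 1-Lipschitz function $\psi$ on $\mathbb T$ is within $C/n$ of a trigonometric polynomial of degree less than $n$, where $C$ is absolute. Hence $|\int\psi v|\le C\|v\|_1/n$ if all frequencies of $v$ have modulus at least $n$.
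- **(F3) Band-limited functions.** A bounded continuous $\psi:\mathbb R^D\to\mathbb R$ has *type $\Lambda$* if its Fourier transform is supported in the $\ell_1$-ball of radius $\Lambda$. It then extends to an entire function with $|\psi(\xi+\mathrm i\eta)|\le\|\psi\|e^{\Lambda\|\eta\|}$.
- **(F4) Smoothing.** If $\phi$ is $s$-smooth with $s\ge1$, then for every $\Lambda>0$ there is $\phi_\Lambda$ of type $\Lambda$ with $\|\phi-\phi_\Lambda\|\le C\Lambda^{-s}$ and $\|\phi_\Lambda\|,\|\nabla\phi_\Lambda\|\le C$. The constant is independent of $\Lambda$.

For (F4), convolve $\phi$ with a dilate of a real Schwartz function whose Fourier transform is supported in the unit $\ell_1$-ball and equals one near zero.

## 3 Generalised Homomorphism Densities

The *density* of $(F^\bullet,\mu)$ is the function

$$t_{F,\mu}(G^u,x,\Delta)=\Delta^{-|F|}\hom((F^\bullet,\mu),(G^u,x)).$$

We call it a *$k$-density* if $F^\bullet\in\overline{\mathcal P^\bullet}$, $|F|\le k$, and $\|\mu_p\|\le1$ for all $p$. Let $\mathcal D_k$ be the linear span of the $k$-densities. For $f\in\mathcal D_k$, let $[f]_k$ be the infimum of $\sum_i|c_i|$ over all representations $f=\sum_ic_it_i$ by $k$-densities. For vector-valued $f$, take the maximum over coordinates.

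**Lemma 3.1.** *The following hold.*

1. *$\|f\|\le[f]_k$ for $f\in\mathcal D_k$, and $\|A_P(f_p:p)\|\le\prod_p\|f_p\|$ for bounded $f_p$.*
2. *If $f\in\mathcal D_j$ and $g\in\mathcal D_k$, then $fg\in\mathcal D_{j+k}$ and $[fg]_{j+k}\le[f]_j[g]_k$.*
3. *If $f_p\in\mathcal D_{k_p}$ and $k=|P|+\sum_pk_p$, then $A_P(f_p:p)\in\mathcal D_k$ and $[A_P(f_p:p)]_k\le\prod_p[f_p]_{k_p}$.*

*Proof.* The sum defining $A_P$ has at most $\Delta^{|P|}$ terms, and attaching $P^\bullet$ multiplies the number of homomorphisms by at most $\Delta^{|P|}$. This gives 1. By multilinearity, it suffices to check 2 and 3 for densities. For 2, identify the two roots and multiply their transformations. For 3, attach the pattern of $f_p$ to each node $p$ of $P^\bullet$, as in the chain rule [14, Lemma 5.3]. Both operations stay within $\overline{\mathcal P^\bullet}$ and add sizes. ∎

We measure agreement on small patterns, and the freedom it leaves to a network, by

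$$\delta_k(\omega_1,\omega_2)=\sup\{|t(\omega_1)-t(\omega_2)|:t\text{ is a }k\text{-density}\},$$

$$\mathrm{gap}_k(h)=\sup\{|h(\omega_1)-h(\omega_2)|:\delta_k(\omega_1,\omega_2)=0\}.$$

## 4 Quantitative Analysis of the $\mathcal P^\bullet$-DHN Model

We call $\mathcal P^\bullet$ *standard* if its members are connected and one of them is the edge $\bullet-\circ$. Complete proofs of the results below are in Appendix A.

### 4.1 Pattern Size for a Fixed Network

The following is our main theorem.

**Theorem 4.1.** *Let $L\ge2$ and $s\ge1$, and put*

$$r(k)=\begin{cases}(\log k)^{L-2}/k,&s=1,\\ k^{-s},&s>1.\end{cases}$$

1. *For every $s$-smooth $L$-layer $\mathcal P^\bullet$-DHN $h$, there is $C$ such that, for all $k\ge2$ and $\omega_1,\omega_2\in\Omega$,*
$$|h(\omega_1)-h(\omega_2)|\le C\,r(k)+C^k\,\delta_k(\omega_1,\omega_2).$$
2. *If $\mathcal P^\bullet$ is standard, there are a single such network $h$ and $c>0$ such that $\mathrm{gap}_k(h)\ge c\,r(k)$ for all $k\ge2$. This holds already on trees with constant features.*

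The constant $C$ depends only on $\mathcal P^\bullet$, $L$, $s$, and the dimensions and smoothness bounds of the maps. The main tool is the next lemma. It shows that, under a non-linearity, each component of the argument costs its pattern size weighted by its amplitude.

**Lemma 4.2 (Composition).** *Let $\psi:\mathbb R^D\to\mathbb R$ have type $\Lambda\le2^J$. For $j=1,\dots,J$, let $y_j\in(\mathcal D_{2^j})^D$ satisfy $[y_j]_{2^j}\le K^{2^j}$, where $K\ge1$. Put $Q=\Lambda2^{-J}\sum_j2^j\|y_j\|$. For every integer $k\ge2^J$, there is $p\in\mathcal D_k$ with*

$$\Big\|\psi\Big(\sum_jy_j\Big)-p\Big\|\le\|\psi\|\,e^{7Q-k/2^J},\qquad[p]_k\le\|\psi\|\,C^k,$$

*where $C$ depends only on $D$ and $K$.*

*Proof Sketch of Theorem 4.1.* Expand each hidden feature into components $y_j$ of pattern size $2^j$. For $s>1$, the series $\sum_j2^j\|y_j\|$ converges, and Lemma 4.2 lets the next layer keep the same rate. For $s=1$, each of the $\log k$ scales can contribute, so a layer loses one logarithm. For the lower bound, we construct a family of limits of trees along which pattern densities vary slowly, while every hidden layer increases the slope of the network by a logarithmic factor. Duality converts this family into two finite trees with exactly equal counts. ∎

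*Remark 4.3.* To fix the output of a Lipschitz DHN within $\epsilon$, it suffices to know the densities of size $k=O(\epsilon^{-1}\log^{L-2}(1/\epsilon))$ to $O(k)$ bits each. The size bound is also optimal over ReLU DHNs with given dimensions and Lipschitz bounds. Indeed, for each $k$, we can interpolate the scalar maps of the network in part 2 linearly at the finitely many points used by the two trees.

### 4.2 Pattern Size for Unrestricted Width

Let $\mathcal N_L$ be the set of $L$-layer DHNs, of all widths, whose maps are 1-Lipschitz and bounded by one in the maximum norm.

**Theorem 4.4.** *Let $L\ge3$. There are $c,C>0$ such that, for all large $k$,*

$$\sup_{h\in\mathcal N_L}\mathrm{gap}_k(h)\le C\big(\log^{(L-2)}k\big)^{-c}.$$

*If $\mathcal P^\bullet$ is standard and $\mathcal X$ contains a line segment, then also*

$$\sup_{h\in\mathcal N_L}\mathrm{gap}_k(h)\ge c\big(\log^{(L-2)}k\big)^{-1}.$$

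*Proof Sketch.* The dimension needed to approximate all possible hidden features grows by one exponential per layer. Conversely, nested error-correcting codes produce more well-separated subtrees than there are small patterns, which forces a linear dependence among their counts. ∎

### 4.3 Relationship with Existing Results

**Example 4.5 (Maehara and NT [14]).** Suppose that two graphs are $\overline{\mathcal P^\bullet}$-homomorphism indistinguishable, and give them a common scale. On these graphs, a DHN evaluates each map at finitely many points, so its maps can be replaced by smooth interpolants. Since $\delta_k=0$ for all $k$, Theorem 4.1 shows that the two outputs coincide. (For one layer this is immediate.) This proves the implication from patterns to networks without a Weisfeiler–Lehman test.

**Example 4.6 (Böker et al. [4]).** For $\mathcal P^\bullet=\{\bullet,\bullet-\circ\}$, the generated patterns are the rooted trees. Theorem 4.1 gives, for a fixed network and at the node level, the optimal tree size in the implication from close tree densities to close outputs.

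**Example 4.7 (Moments and nested expectations).** For the edge pattern without features, the case $L=2$, $s=1$ is essentially the known fact that $k$ moments determine a distribution within Wasserstein distance $\Theta(1/k)$ [11]. Deeper message passing computes nested expectations. Sun et al. [19] estimate Lipschitz expectations with $D$ nestings at quantum cost $O(\epsilon^{-1}\log^{3D+1}(1/\epsilon))$. Since quantum algorithms yield polynomials [3], theirs is the closest precursor of our upper bound for $s=1$. They do not determine the optimal logarithmic factor. Moreover, the error of such estimation cannot decay like $k^{-s}$ with $s>1$, even for a single mean.

### 4.4 Application: Linear Models on Pattern Counts

The same analysis tells us how well a linear model on densities can imitate a DHN on all graphs at once.

**Corollary 4.8.** *Let $L\ge1$. An $s$-smooth $L$-layer DHN has uniform distance $O(k^{-s})$ from $\mathcal D_k$ if $s>1$, and $O((\log k)^{L-1}/k)$ if $s=1$. For standard $\mathcal P^\bullet$, both rates are attained.*

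## 5 Conclusion

We have turned the homomorphism characterisation of DHNs into an estimate that uses patterns of bounded size, tolerates errors, and does not depend on the size of the graph. Smoothness and width determine how the required pattern size grows with depth.

**Limitation.** We have not optimised the dependence of the constants on depth and width. The lower bounds use trees whose degrees grow with $k$. Theorem 4.4 determines the number of iterated logarithms, but not the outer exponent.

**Future Work.** The Lipschitz network in Theorem 4.1(2) has structure at infinitely many scales. Our results do not give the exact rate for one fixed finite ReLU network, which may have a smaller logarithmic factor.

## A Proofs

Positive constants $c,C$ may change from line to line.

### A.1 Proof of Lemma 4.2: Composition

Put $M=\|\psi\|$, $a_j=\|y_j\|$ and $w_j=\zeta^{2^j}$. For each input, consider the entire function

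$$g(\zeta)=\psi\Big(\sum_j(2w_j-w_j^2)y_j\Big)\exp\Big(2\Lambda\sum_ja_j(w_j-1)\Big)=\sum_{n\ge0}g_n\zeta^n.$$

We have $g(1)=\psi(\sum_jy_j)$. In the power series, every occurrence of a coordinate of $y_j$ carries a factor $\zeta^{2^j}$. Hence $g_n\in\mathcal D_n$ by Lemma 3.1.

**Approximation.** Since $2w-w^2=1-(1-w)^2$, we have

$$|\mathrm{Im}(2w-w^2)|\le|1-w|^2=|w|^2-1+2(1-\mathrm{Re}\,w).$$

By (F3), it follows that $|g(\zeta)|\le M\exp(\Lambda\sum_ja_j(|w_j|^2-1))$. Let $R=\exp(2^{-J})$. On $|\zeta|=R$, convexity gives $|w_j|^2-1\le(e^2-1)2^{j-J}$, so $|g(\zeta)|\le Me^{7Q}$.

We use a classical summation method for analytic functions (cf. [1]) and set

$$p=\sum_{n<k}(1-R^{2(n-k)})g_n\in\mathcal D_k.$$

Then

$$g(1)-p=R^{-k}\sum_{n\ge0}R^{-|n-k|}R^ng_n.$$

The last sum is the integral of $e^{-\mathrm ik\theta}g(Re^{\mathrm i\theta})$ against the Poisson kernel $\sum_{m\in\mathbb Z}R^{-|m|}e^{\mathrm im\theta}$. This kernel is non-negative and has integral one. Therefore $\|g(1)-p\|\le R^{-k}Me^{7Q}$, as required.

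**Coefficients.** Write $\psi(\xi)=\sum_\beta c_\beta\xi^\beta$. Cauchy's estimate on the polydisc of radius six gives $|c_\beta|\le Me^{6\Lambda}6^{-|\beta|}$. For $v=1/(2K)$, we have

$$\sum_j(2v^{2^j}+v^{2^{j+1}})[y_j]_{2^j}\le3.$$

The exponential factor in $g$ has non-negative Taylor coefficients that sum to one. Lemma 3.1 thus yields

$$\sum_n[g_n]_nv^n\le\sum_\beta|c_\beta|3^{|\beta|}\le2^DMe^{6\Lambda}.$$

Since $\Lambda\le k$, we obtain $[p]_k\le2^DMe^{6k}(2K)^k$. ∎

### A.2 Proof of Theorem 4.1(1): Upper Bound

A bounded function $f$ on $\Omega$ *has rate* $\varrho$ if there is $C$ such that, for every $k\ge2$, some $p\in\mathcal D_k$ satisfies $\|f-p\|\le C\varrho(k)$ and $[p]_k\le C^k$. For vector-valued functions, we require this of each coordinate.

We only use rates of the form $(\log k)^ak^{-s}$. For these, it suffices to treat large $k$ and to find $p$ in $\mathcal D_{O(k)}$. By Lemma 3.1 and multilinearity, $A_P$ preserves each such rate.

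The next proof uses dyadic telescoping, as in multilevel Monte Carlo [9, 19] and in Meyer's treatment of non-linear compositions [15].

**Lemma A.1.** *Let $f:\Omega\to\mathbb R^D$, and let $\phi:\mathbb R^D\to\mathbb R$ be $s$-smooth with $s\ge1$.*

*(a) If $f$ has rate $k^{-s'}$ with $s'\ge s$ and $s'>1$, then $\phi\circ f$ has rate $k^{-s}$.*

*(b) If $s=1$ and $f$ has rate $(\log k)^a/k$ with $a\ge0$, then $\phi\circ f$ has rate $(\log k)^{a+1}/k$.*

*Proof.* For $j\ge1$, let $f_j$ be the approximation of $f$ for $k=2^j$. Put $f_0=0$ and $y_j=f_j-f_{j-1}$. Then $[y_j]_{2^j}\le K^{2^j}$ for a constant $K$.

(a) Here $\|y_j\|\le C2^{-js'}$, so $\sum_j2^j\|y_j\|<\infty$. Put $\psi_j=\phi_{2^j}$, using (F4). We have

$$\psi_j(f_j)-\psi_{j-1}(f_{j-1})=(\psi_j-\psi_{j-1})(f_j)+\int_0^1\langle y_j,\nabla\psi_{j-1}(f_{j-1}+\lambda y_j)\rangle\,d\lambda.\tag{1}$$

The function $\psi_j-\psi_{j-1}$ has type $2^j$ and norm $O(2^{-js})$. The coordinates of $\nabla\psi_{j-1}$ have type $2^j$ and norm $O(1)$. Apply Lemma 4.2 to these functions with $J=j$ and $\Lambda=2^j$, replacing $y_j$ by $\lambda y_j$ for the gradient. In each case $Q=O(1)$.

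The integral in (1) is a uniform limit of Riemann sums, because $\psi_{j-1}$ has bounded second derivatives. Consequently, for $k\ge2^j$, the function (1) is within $C2^{-js}e^{-k/2^j}$ of some $p_j\in\mathcal D_{2k}$ with $[p_j]_{2k}\le C^k$.

Sum over $1\le j\le J:=\lfloor\log_2k\rfloor$ and add the constant $\psi_0(0)$. This approximates $\psi_J(f_J)$ with error at most

$$Ck^{-s}\sum_{j\le J}(k/2^j)^se^{-k/2^j}=O(k^{-s}).$$

Finally, $\|\phi(f)-\psi_J(f_J)\|\le C\|f-f_J\|+\|\phi-\psi_J\|=O(k^{-s})$.

(b) Here $\|y_j\|\le Cj^a2^{-j}$. Given $J$, put $\Lambda=2^J/J^a$. Then

$$\|\phi(f)-\phi_\Lambda(f_J)\|\le CJ^a2^{-J}.$$

In Lemma 4.2 we have $Q\le C_1J$ for a constant $C_1$. For large $k$, take the largest $J$ with $(7C_1+1)J2^J\le k$. The lemma approximates $\phi_\Lambda(f_J)$ in $\mathcal D_k$ with error $O(e^{-J})$ and the required coefficient bound. Since $J=O(\log k)$ and $2^{-J}=O(\log k/k)$, the claim follows. ∎

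*Proof of Theorem 4.1(1).* The coordinates of $z^{(1)}$ are densities, so they have every rate. Applying Lemma A.1(a) to the coordinates of $\mu^{(2)}_{P,p}\circ\rho^{(1)}$, and then applying $A_P$, shows that $z^{(2)}$ has rate $k^{-s}$. Each further layer preserves this rate if $s>1$, by (a), and adds one logarithm if $s=1$, by (b). Thus $z^{(L)}$ has rate $r$.

Every $p\in\mathcal D_k$ satisfies $|p(\omega_1)-p(\omega_2)|\le[p]_k\,\delta_k(\omega_1,\omega_2)$. This proves the desired estimate for $z^{(L)}$. It passes to $h$ because $\rho^{(L)}$ is Lipschitz. ∎

### A.3 From Nested Measures to Finite Trees

Assume that $\mathcal P^\bullet$ is standard. Our lower bounds use *plain networks*

$$z^{(1)}_v=\frac1\Delta\sum_{v'\sim v}\phi_0(x_{v'}),\qquad z^{(\ell+1)}_v=\frac1\Delta\sum_{v'\sim v}\phi_\ell(z^{(\ell)}_{v'}),\qquad h=z^{(L)}.$$

The *links* $\phi_\ell$ are bounded and Lipschitz. The link $\phi_0$ maps $\mathcal X$ into a unit cube, the later links map unit cubes into unit cubes, and $\phi_{L-1}$ is scalar.

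A plain network is a $\mathcal P^\bullet$-DHN. In layer $\ell+1$, put the transformations $1$ and $\phi_\ell$ on the root and the other end of the edge. Let $\rho$ discard the other patterns and act as the identity on the unit cube.

We describe limits of trees by a variant of iterated degree measures [10, 4]. Fix a finite set $X_0\subseteq\mathcal X$ and a point $x_0\in X_0$. Let

$$\mathcal M_1=\Big\{\sigma\in[0,1]^{X_0}:\sum_x\sigma_x\le1\Big\},$$

and let $\mathcal M_{\ell+1}$ be the space of probability measures on $\mathcal M_\ell$ with the weak topology. These spaces are compact and metrisable.

An *$\ell$-tree* is a rooted tree of height at most $\ell$ whose nodes at depth $\ell$ have labels in $X_0$. For a 1-tree $T$, let $\tau_T(\sigma)$ be the product of $\sigma_x$ over the labels $x$ of its non-root nodes. Let $z_1(\sigma)=\sum_x\sigma_x\phi_0(x)$. On $\mathcal M_{\ell+1}$, define

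$$\tau_T(\sigma)=\prod_{T'}\int\tau_{T'}\,d\sigma,\qquad z_{\ell+1}(\sigma)=\int\phi_\ell\circ z_\ell\,d\sigma,$$

where $T'$ runs over the subtrees at the children of the root of the $(\ell+1)$-tree $T$. All these functions are continuous. Let $\Pi_{\ell,k}$ be the span of $\tau_T$ over $\ell$-trees of size at most $k$. It contains the constants. There are at most $4^j$ rooted trees with $j$ edges, so

$$\dim\Pi_{\ell,k}\le(4|X_0|+1)^k.\tag{2}$$

The following lemma adapts the usual duality between moment matching and polynomial approximation.

**Lemma A.2.** *A plain network with $L\ge2$ layers satisfies $\mathrm{gap}_k(h)\ge\mathrm{dist}(g,\Pi_{L-1,k})$, where $g=\phi_{L-1}\circ z_{L-1}$. This remains true when the inputs are restricted to trees with features in $X_0$.*

*Proof.* Call a point of $\mathcal M_1$ *rational* if its coordinates are rational. Call a point of $\mathcal M_{\ell+1}$ rational if it puts rational masses on finitely many rational points. Rational points are dense, and every $\tau_T$ takes rational values on them.

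**Duality.** Write $\Pi=\Pi_{L-1,k}$, and let $0<\epsilon<\mathrm{dist}(g,\Pi)$. By finite dimensionality, the members of $\Pi$ are determined by their values on some finite set of rational points. For every finite set $S$ of rational points containing it, the set $\{p\in\Pi:|p-g|\le\epsilon\text{ on }S\}$ is compact. These sets decrease as $S$ grows and have empty intersection, so one of them is empty.

For this $S$, linear programming duality gives $\lambda\in\mathbb R^S$ that annihilates $\Pi$ and satisfies $\sum_\sigma\lambda_\sigma g(\sigma)>\epsilon\|\lambda\|_1$. The annihilator is defined by rational equations, so we may take $\lambda$ rational. Since $1\in\Pi$, we can rescale it to the form $\sigma_+-\sigma_-$, with rational points $\sigma_\pm\in\mathcal M_L$ of disjoint supports. Then

$$z_L(\sigma_+)-z_L(\sigma_-)>2\epsilon,\qquad\tau_T(\sigma_+)=\tau_T(\sigma_-)\quad\text{for all $L$-trees with }|T|\le k.$$

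**Realisation.** Let $N$ be a multiple of all denominators involved. For $\sigma\in\mathcal M_1$, let $G_N(\sigma)$ be the star with $N\sigma_x$ leaves labelled $x$ for each $x$. For $\sigma\in\mathcal M_{\ell+1}$, join a new root to $N\sigma(\{\sigma'\})$ copies of $G_N(\sigma')$ for each $\sigma'$. Use the labels as features, give all other nodes the feature $x_0$, and set $\Delta=N+1$.

By induction, there are $N^{|T|}\tau_T(\sigma)$ homomorphisms $T\to G_N(\sigma)$ that preserve depth and labels. These numbers agree for $G_N(\sigma_\pm)$ when $|T|\le k$. Grouping such homomorphisms by their images expresses them in terms of the numbers of subtrees containing the root, one number for each isomorphism type. This linear system is triangular with non-zero diagonal. Hence the subtree numbers agree up to size $k$.

Every rooted homomorphism from a connected graph of size at most $k$ has such a subtree as its image. Its generalised homomorphism numbers therefore agree as well, and $\delta_k=0$.

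Finally, a node representing $\sigma\in\mathcal M_\ell$ satisfies $z^{(\ell)}=z_\ell(\sigma)+O(1/N)$. This follows by induction, because the parent contributes $O(1/N)$ and the links are Lipschitz. For large $N$, the two outputs differ by more than $\epsilon$. ∎

### A.4 Proof of Theorem 4.1(2): Lower Bound

We first build probability densities that move quickly when tested against a Lipschitz function, but slowly when tested against polynomials. We will twice use the estimate

$$\cos^{2N^3}(\theta/2)\le e^{-N/\pi^2}\qquad(1/N\le|\theta|\le\pi),\tag{3}$$

which follows from $|\sin(\theta/2)|\ge|\theta|/\pi$.

**Lemma A.3.** *For every large integer $N$, there are a trigonometric polynomial $\nu_\alpha(\theta)\ge0$ in two variables and a 1-Lipschitz $\psi:\mathbb T\to\mathbb R$ with $\psi(0)=0$ such that the following hold. Integrals are over $\theta$, and $c>0$ is absolute.*

*(a) $\int\nu_\alpha=1$, and $\nu_\alpha$ has degree at most $2N^4$ in $\alpha$.*

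*(b) If $p$ is a trigonometric polynomial of degree at most $n$, then $\int p\nu_\alpha$ has degree at most $4n$ in $\alpha$.*

*(c) $\nu_\alpha(\theta)\le N^{-10}$ for $1/N\le|\theta|\le\pi$.*

*(d) The derivative of $\int\psi\nu_\alpha$ at $\alpha=0$ is at least $c\log N$.*

*Proof.* Let $B\ge8$ be an absolute integer constant, chosen below. Put $J=\lfloor\log_BN\rfloor$ and $n_j=N^3B^j$. Let $R_0^\alpha$ be $\cos^{2N^3}(\theta/2)$ normalised to have integral one. The normalising factor is at most $2N^3+1$. For signs $\epsilon_1,\dots,\epsilon_J$, define the Riesz products

$$R_j^\alpha=R_{j-1}^\alpha\big(1+\cos(n_j(\theta-\epsilon_j\alpha))\big),\qquad\nu_\alpha=R_J^\alpha.$$

The degree of $R_j^\alpha$ in either variable is at most $2n_j$. All $\theta$-frequencies of $R_j^\alpha-R_{j-1}^\alpha$ have modulus at least $n_j/2$. This gives (a). It also gives (b), because only differences with $n_j\le2n$ contribute. Property (c) follows from $\nu_\alpha\le2^JR_0^\alpha$ and (3).

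For (d), write $R_j=R_j^0$, $u_j=\cos(n_j\theta)$, $V_j=R_{j-1}u_j$, and $V=\sum_j\epsilon_jV_j$.

**Choice of signs.** We show that some signs give $\|V\|_1\ge J/252$. This is a variant of the Riesz product inequalities of Latała [12] and Bonami et al. [5]. We prove it directly because of the additional weight $R_0$.

First, $\int|V_j|\ge\int R_{j-1}u_j^2=1/2$. Next, $\sqrt{1+u}\le1+u/2-u^2/16$ on $[-1,1]$. Hence, for $i\le j$,

$$\int\sqrt{|V_iV_j|}\le\int R_{i-1}\prod_{i\le l<j}\Big(1+\frac{u_l}2-\frac{u_l^2}{16}\Big)=\Big(\frac{31}{32}\Big)^{j-i}.$$

The equality holds because the factors preceding the one with index $l$ have total degree at most $4n_{l-1}<n_l$. Put $V^*=\max_j|V_j|$. By the Cauchy–Schwarz inequality,

$$\frac J2\le\int\sqrt{V^*}\sum_j\sqrt{|V_j|}\le\Big(\int V^*\Big)^{1/2}(63J)^{1/2}.$$

Thus $\int V^*\ge J/252$. For independent uniform signs, $\mathbb E|V(\theta)|\ge V^*(\theta)$ at every $\theta$, so suitable signs exist.

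Fix these signs, and define $\psi$ by $\psi(0)=0$ and $\psi'=\frac12(\operatorname{sgn}V-\int\operatorname{sgn}V)$. This function is periodic and 1-Lipschitz. Since $\int V=0$, we have $\int\psi'V\ge J/504$.

**The derivative.** We have $\partial_\alpha\nu_\alpha|_{\alpha=0}=\sum_j\epsilon_jU_j$, where $U_j=n_j\sin(n_j\theta)R_{j-1}\prod_{l>j}(1+u_l)$. Expanding this product gives

$$U_j+V_j'=R_{j-1}'u_j+\sum_{i>j}n_j\sin(n_j\theta)\,u_iR_{j-1}\prod_{j<l<i}(1+u_l).$$

The first term has $L^1$-norm at most $2n_{j-1}$ by (F1), and its frequencies have modulus at least $n_j/2$. The summand with index $i$ has $L^1$-norm at most $n_j$, and its frequencies have modulus at least $n_i/2$. By (F2), $|\int\psi(U_j+V_j')|\le C_0/B$ for an absolute constant $C_0$.

Integrating by parts, we find that the derivative in (d) is at least $J/504-C_0J/B$. Taking $B\ge1008C_0$ proves (d). ∎

Now take $X_0=\{x_0\}$ and $\phi_0=1$, so that $\mathcal M_1=[0,1]$ and $z_1(\sigma)=\sigma$. A *curve* in $\mathcal M_\ell$ is a continuous map $\gamma:\mathbb T\to\mathcal M_\ell$ such that every $\tau_T\circ\gamma$ is a trigonometric polynomial of degree at most $4^\ell|T|$.

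Put $b_i=1/2+1/i$. Scalar links $\phi_1,\dots,\phi_{\ell-1}$ have *property $H(\ell,a)$* if there are $c,C>0$ and an integer $q\ge1$ with the following property. For every large $i$, there is a curve $\gamma_i$ in $\mathcal M_\ell$ such that $f_i=z_\ell\circ\gamma_i$ is smooth and

$$f_i'(\alpha)\ge K_i:=c\,i^a,\qquad|f_i(\alpha)-b_i|\le C2^{-i}\qquad\text{for }|\alpha|\le1/N_i,\quad N_i:=2^{qi}.\tag{4}$$

The intervals $I_i=f_i([-1/N_i,1/N_i])$ are then pairwise disjoint for large $i$. This allows one link to serve all $i$ at once.

Property $H(1,0)$ holds with $q=1$ and $\gamma_i(\alpha)=(1+\sin(\alpha+\arcsin(2/i)))/2$.

**Lemma A.4.** *If $H(\ell,a)$ holds, there is a Lipschitz link $\phi_\ell$ for which $H(\ell+1,a+1)$ holds.*

*Proof.* For each large $i$, take $\nu_\alpha$ and $\psi$ from Lemma A.3 with $N=N_i$. Define $\phi_\ell$ on $I_i$ by

$$\phi_\ell(f_i(\theta))=b_i+K_i\psi(\theta)\qquad(|\theta|\le1/N).$$

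By (4), this is well defined and 1-Lipschitz on $I_i$. Also by (4), $K_i/N\le C2^{-i}$, so both $I_i$ and its image lie within $C2^{-i}$ of $b_i$. Since $b_i-b_{i'}\ge1/(i(i+1))$ for $i'>i$, the map is 3-Lipschitz on the union of the $I_i$ with $i$ large. Extend it to a 3-Lipschitz map $\mathbb R\to[0,1]$.

Let $\tilde\gamma_i(\alpha)$ be the law of $\gamma_i(\theta)$ when $\theta$ has density $\nu_\alpha$. By Lemma A.3(b), this is a curve in $\mathcal M_{\ell+1}$. Its network value is

$$\tilde f_i(\alpha)=\int(\phi_\ell\circ f_i)\,\nu_\alpha=b_i+K_i\int\psi\nu_\alpha+e(\alpha),$$

where the error $e$ comes only from $|\theta|>1/N$. By Lemma A.3(c) and $K_i\le N$, we have $\|e\|\le(1+\pi K_i)N^{-10}\le5N^{-9}$.

Both $e$ and $\tilde f_i$ are trigonometric polynomials of degree at most $2N^4$, and $\|\tilde f_i\|\le1$. Hence (F1) gives $\|e'\|\le10N^{-5}$ and $\|\tilde f_i''\|\le4N^8$. By Lemma A.3(d), for large $i$,

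$$\tilde f_i'(\alpha)\ge cK_i\log N-14/N\ge c'i^{a+1}\qquad(|\alpha|\le N^{-9}).$$

Moreover, $|\tilde f_i-b_i|\le C2^{-i}+N^{-10}$ everywhere. This is (4) with $a+1$ and $9q$ in place of $a$ and $q$. ∎

*Proof of Theorem 4.1(2).* If $s=1$, Lemma A.4 gives links with property $H(L-1,a)$ for $a=L-2$. If $s>1$, use smooth compactly supported links equal to the identity on $[0,1]$. Passing from $\gamma_i(\alpha)$ to the Dirac mass at that point leaves $f_i$ unchanged, so $H(L-1,a)$ holds for $a=0$.

It remains to choose the last link. Fix a smooth function $\chi$ supported in $[0,2]$ with $0\le\chi\le\chi(1)=1$. Put $w_i=K_i/(8N_i^3)$ and, for a large $i_0$, set

$$\phi_{L-1}(y)=\sum_{i\ge i_0}w_i^s\,\chi\Big(\frac{y-f_i(0)}{w_i}\Big).$$

By (4), the term with index $i$ is supported in $I_i$. The terms have disjoint supports and uniformly bounded $s$-smoothness constants, so $\phi_{L-1}$ is $s$-smooth and takes values in $[0,1]$.

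Fix $i\ge i_0$, and write $N=N_i$, $n=N^3$, $\eta=w_i^s$ and $g_i=\phi_{L-1}\circ f_i$. We have $g_i(0)=0$ and $|g_i|\le\eta$ on $[-1/N,1/N]$. By (4), $g_i(\beta)=\eta$ for some $0<\beta\le1/(8n)$.

Suppose that a trigonometric polynomial $p$ of degree at most $n$ satisfies $\|p-g_i\|\le\eta/4$. Then $\tilde p(\alpha)=p(\alpha)\cos^{2n}(\alpha/2)$ has degree at most $2n$. It satisfies $\|\tilde p\|\le5\eta/4$ by (3), because $2e^{-N/\pi^2}\le\eta$ when $i_0$ is large. Thus (F1) gives $\tilde p(\beta)-\tilde p(0)\le5\eta/16$. On the other hand, $\cos^{2n}(\beta/2)\ge1-n\beta^2/4\ge0.99$, so

$$\tilde p(\beta)-\tilde p(0)\ge0.99\cdot\tfrac34\eta-\tfrac14\eta>\tfrac5{16}\eta.$$

Hence no such $p$ exists.

If $4^{L-1}k\le n$, every member of $\Pi_{L-1,k}$ has degree at most $n$ along $\gamma_i$. Lemma A.2 then gives $\mathrm{gap}_k(h)\ge\eta/4$. Given $k\ge2$, choose the least $i\ge i_0$ satisfying this condition. Then $n=O(k)$ and $i\ge c\log k$. Therefore

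$$\mathrm{gap}_k(h)\ge c\big((\log k)^a/k\big)^s=c\,r(k).\qquad∎$$

### A.5 Proof of Theorem 4.4: Unrestricted Width

We write $\exp^{(j)}$ for the $j$-fold iterated exponential.

**Upper bound.** Fix a small $\epsilon>0$, and let $b=\max_P|V(P)|$. Let $\mathcal H_\ell$ be the set of all coordinates of $\mu^{(\ell+1)}_{P,p}\circ h^{(\ell)}$ over networks in $\mathcal N_L$. We construct a subspace $E_\ell\subseteq\mathcal D_{k_\ell}$ that approximates every member of $\mathcal H_\ell$ within $O(\epsilon)$. We denote by $n_\ell\ge1/\epsilon$ an upper bound on its dimension.

For $\ell=0$, extend the Lipschitz functions on $\mathcal X$ to a cube and approximate them by Bernstein polynomials in $x_u$. This gives $k_0=0$ and $n_0=\epsilon^{-C}$.

Given $E_\ell$, let $W$ be the span of all $A_P(v_p:p)$ with $P^\bullet\in\mathcal P^\bullet$ and $v_p\in E_\ell$. By Lemma 3.1,

$$W\subseteq\mathcal D_{b(k_\ell+1)},\qquad D:=\dim W\le|\mathcal P^\bullet|\,n_\ell^b.$$

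Every coordinate of $z^{(\ell+1)}$ is within $O(\epsilon)$ of a member of $W$ of norm at most two. By Auerbach's lemma, $W$ has a basis $e_1,\dots,e_D$ of unit vectors such that every coefficient of every $w\in W$ has modulus at most $\|w\|$.

A member of $\mathcal H_{\ell+1}$ is a 1-Lipschitz function of $z^{(\ell+1)}$ in the maximum norm. It is therefore within $O(\epsilon)$ of $\Phi(e_1,\dots,e_D)$ for some $\Phi$ that is 2-Lipschitz in each variable, whatever the width. On $[-1,1]^D$, the Bernstein polynomial of degree $m$ in each variable approximates $\Phi$ within $2D/\sqrt m$. Take $m=\lceil(2D/\epsilon)^2\rceil$, and let $E_{\ell+1}$ consist of the polynomials in $e_1,\dots,e_D$ of degree at most $m$ in each variable.

This space has dimension at most $(m+1)^D$ and lies in $\mathcal D_{Dmb(k_\ell+1)}$. We may thus take

$$n_{\ell+1}=\exp(n_\ell^C),\qquad k_{\ell+1}+1\le n_\ell^C(k_\ell+1).$$

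It follows that $b(k_{L-1}+1)\le\exp^{(L-2)}(\epsilon^{-C})$. For every $k$ at least this large, all coordinates of $z^{(L)}$ are within $O(\epsilon)$ of $\mathcal D_k$. Hence $\mathrm{gap}_k(h)=O(\epsilon)$ uniformly over $\mathcal N_L$. Solving for $\epsilon$ proves the upper bound.

**Lower bound.** For a large $m$, choose a set $S_0=X_0$ of $m$ points on the segment, at mutual distances at least $\eta_0=c/m\le1$.

Given $S_\ell$, choose a family $S_{\ell+1}$ of at least $\exp(c|S_\ell|)$ subsets of $S_\ell$, each of size $\lfloor|S_\ell|/2\rfloor$, such that any two share at most three quarters of their elements. A greedy choice succeeds, because Hoeffding's inequality shows that each chosen subset excludes only an exponentially small fraction of the others. Identify each subset with its uniform distribution, so that $S_{\ell+1}\subseteq\mathcal M_{\ell+1}$.

Put $\eta_\ell=4^{-\ell}\eta_0$. Let $\operatorname{cl}$ denote truncation to $[0,1]$, and let $z_0$ be the identity on $\mathcal X$. Define

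$$e_0(x)_{x'}=\operatorname{cl}(\eta_0-\|x-x'\|)\qquad(x'\in S_0),$$

and, for $0\le\ell\le L-2$ and $A\in S_{\ell+1}$,

$$\phi_\ell(z)_A=\max_{\sigma\in A}e_\ell(z)_\sigma,\qquad e_{\ell+1}(z)_A=\operatorname{cl}\big(z_A-\tfrac34\eta_\ell\big).$$

All these maps are 1-Lipschitz in the maximum norm. We claim that $e_\ell(z_\ell(\sigma))$ is $\eta_\ell$ times the unit vector at $\sigma$, for every $\sigma\in S_\ell$. This is clear for $\ell=0$. If it holds for $\ell$, then $z_{\ell+1}(A')_A=\eta_\ell|A\cap A'|/|A'|$, which proves it for $\ell+1$.

We have $|S_{L-2}|\ge\exp^{(L-2)}(c'm)$ and $|S_{L-1}|\ge\exp(c|S_{L-2}|)$. For large $k$, taking $m=\lceil C\log^{(L-2)}k\rceil$ with $C$ large therefore gives $|S_{L-1}|>(4m+1)^k$. By (2), some non-zero $\lambda\in\mathbb R^{S_{L-1}}$ annihilates $\Pi_{L-1,k}$. In particular, its entries sum to zero. Set

$$\phi_{L-1}(z)=\max_{\sigma:\lambda_\sigma>0}e_{L-1}(z)_\sigma,\qquad g=\phi_{L-1}\circ z_{L-1}.$$

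Then $\sum_\sigma\lambda_\sigma g(\sigma)=\eta_{L-1}\|\lambda\|_1/2$, so $\mathrm{dist}(g,\Pi_{L-1,k})\ge\eta_{L-1}/2$. With truncation in each $\rho$, the resulting plain network belongs to $\mathcal N_L$. Lemma A.2 gives $\mathrm{gap}_k(h)\ge c/m$, as required. ∎

### A.6 Proof of Corollary 4.8: Linear Models

For the upper bounds, apply Lemma A.1 once more, to $\rho^{(L)}\circ z^{(L)}$. Use part (a) if $s>1$ or $L=1$, and part (b) otherwise.

For the lower bounds, let $h$ be the plain network of Section A.4 with $L+1$ layers. Then $h'=\phi_L\circ z^{(L)}$ is an $s$-smooth $L$-layer DHN, and $h=A_{\bullet-\circ}(1,h')$. By Lemma 3.1,

$$\mathrm{gap}_{k+1}(h)\le2\,\mathrm{dist}(h,\mathcal D_{k+1})\le2\,\mathrm{dist}(h',\mathcal D_k).$$

Theorem 4.1(2), applied with $L+1$ layers, completes the proof. ∎
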